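# Which Networks Can Be Priced for Heterogeneous Selfish Users?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when edge taxes can steer selfish traffic to a routing of minimum total latency. Traffic is nonatomic, demands are fixed, and each edge carries a single nonnegative tax. Taxes are *optimal* if some equilibrium under them minimizes the total latency.

Cole, Dodis and Roughgarden proved that optimal taxes exist in single-commodity networks if each user minimizes latency plus a personal multiple of the tax paid, with the multiples bounded away from zero. Later extensions to multicommodity networks use duality and keep costs linear in money.

We allow costs to be general continuous functions of the taxes, and determine for each multicommodity network how much nonlinearity it can absorb. A population has *ratio* $K$ if no user strictly prefers one route to another once its tax is at least $K$ times as large, plus a constant. It is *tax-averse* if this holds with some function, of arbitrary growth, in place of the linear one.

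- Every network has a threshold $\kappa\in(1,\infty]$, defined by its shortest paths. Optimal taxes exist for all latency functions and all populations of ratio $K$ if and only if $K<\kappa$.

- We characterize combinatorially the networks that can be priced for all latency functions and all tax-averse populations. They include all single-source networks, all single-sink networks, and all directed two-terminal series-parallel graphs with arbitrarily placed commodities.

- In these networks, a parameter that we call depth determines the order of magnitude of the taxes needed in the worst case.

## 1 Introduction

**Edge Pricing and the Value of Money.** In Wardrop's model of traffic [18], many small users choose routes through a network whose edges slow down as they fill. The resulting equilibrium generally does not minimize total latency. Marginal cost taxes repair this when all users value time and money alike [2]. Cole, Dodis and Roughgarden [7] showed that one tax per edge still suffices in a single-commodity network when user $a$ minimizes latency plus $\alpha(a)$ times the tax, provided $\inf_a\alpha(a)>0$. The restriction to one commodity was soon removed [10, 14, 19].

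These guarantees assume that each user exchanges time for money at a fixed rate. The assumption fails if a user's sensitivity to money depends on how long the trip takes or on how much has already been paid. It also fails if some users receive discounts on some edges. Optimal taxes then need not be the dual variables of any evident linear program. How far from linear may the users of a given network be? Are there networks in which the form of their preferences is irrelevant? How large must the taxes be in such networks?

**Our Results.** We answer these questions for nonatomic traffic with fixed demands. A user's cost for a path may be any function of the path, the congestion and the tax vector that is continuous in the taxes. Our one behavioral assumption is a common *tolerance function* $T$: at an optimal flow, no user strictly prefers a path taxed at least $T(m)$ to a path taxed $m$. Ratio $K$ means that $T(m)=Km+C$ for some $C$. As in [7], we ask that some equilibrium be optimal.

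- Let $\kappa$ be the supremum of the numbers $K$ with the following property: for all positive edge lengths, the edges can be reweighted so that each commodity's formerly non-shortest paths are more than $K$ times as long as its formerly shortest ones. We prove that optimal taxes exist for all latency functions and all populations of ratio $K$ exactly when $K<\kappa$ (Theorem 3.6). The users of [7, 10, 14, 19] have ratio 1, and $\kappa$ always exceeds 1. We thus extend their existence theorems on every network, as far as the ratio permits.

- Optimal taxes exist for all latency functions and all tolerance functions exactly when the network has no *deadlock*. This is a set of commodities each of which has a non-shortest path inside the union of the set's shortest paths. On $n$ vertices, it follows that either $\kappa\le n-1$ or $\kappa=\infty$. In acyclic networks one homogeneous population, with cost latency plus $\ln(1+\text{tax})$, detects every deadlock (Theorem 4.4). Single-source, single-sink and directed two-terminal series-parallel networks have no deadlocks (Theorem 4.5).

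- A network without deadlocks has a finite depth $d$. Its worst-case taxes are obtained by iterating $T$ exactly $d$ times, up to a factor $n$ in each iteration (Theorem 5.1). With a single source or sink, no tax need exceed $T(0)$.

Our existence proofs are nonconstructive. We do not address the complexity of computing the taxes or $\kappa$.

**Related Work.** The theorem of [7] was proved with Brouwer's theorem. Fleischer [9] showed that taxes linear in the maximum latency suffice for linear users with a common source. Fleischer, Jain and Mahdian [10], Karakostas and Kolliopoulos [14], and Yang and Huang [19] treated multicommodity networks by linear programming duality. Marcotte and Zhu [16] considered continuously distributed values of time. Harks [13] gave a general duality framework in which the nonmonetary part of the cost may be player-specific and nonseparable, and Graf, Harks and Schwarz [12] studied flows over time. In these existence results money enters linearly.

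Traffic equilibria with nonadditive path costs were studied by Gabriel and Bernstein [11]. Markets with utilities nonlinear in money have a large literature (see e.g. [1, 17]). The difficulty particular to our setting is that users cannot decline to travel, so nothing bounds the prices in advance.

The structure and reweighting of shortest-path systems are studied in [3, 4]. Our deadlock condition is a relative of the ordered bridges of Bodwin, Hoppenworth and Trabelsi [5], who also use rapidly growing weights to realize an ordered path system. Our fixed-point lemma is a version of the classical principle that a face-preserving map of a polytope is onto [6, 15]. In Section 4 we also use max-plus convex combinations [8]. The main new step is to construct taxes for which the users' response preserves faces, and to show that the condition this requires is necessary.

**Organization.** Section 2 gives the model and defines the threshold. Section 3 proves that the threshold governs the existence of optimal taxes. Section 4 identifies the networks with infinite threshold, and Section 5 bounds the taxes they need. Several proofs are deferred to the appendices.

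## 2 Preliminaries

**Networks and Flows.** A *network* $N$ consists of a directed graph $G=(V,E)$ on $n$ vertices, possibly with parallel edges, and $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, a rate $r_i>0$, and a nonempty set $\mathcal P_i$ of all simple $s_i$-$t_i$ paths. Its *agents* form an interval $A_i$ of length $r_i$, and these intervals are disjoint. For $v\in\mathbb R^E$ we write $v_P=\sum_{e\in P}v_e$ and $\|v\|_P=\max_{e\in P}v_e$.

A *flow* is a measurable map $f$ assigning a path of $\mathcal P_i$ to each $a\in A_i$. Its *edge flow* $x\in\mathbb R^E$ records the measure of the agents using each edge. With $\mathbf 1_P$ the incidence vector of $P$, the edge flows form the polytope
$$F=\sum_i r_i\operatorname{conv}\{\mathbf 1_P:P\in\mathcal P_i\}.$$

Each edge has a nonnegative, continuous, nondecreasing latency function $\ell_e$. We put $\ell_P(x)=\sum_{e\in P}\ell_e(x_e)$. An edge flow is *optimal* if it minimizes $L(x)=\sum_e x_e\ell_e(x_e)$ over $F$.

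**Populations and Taxes.** A *population* assigns a real cost $c^a_P(x,\tau)$ to each agent $a$, path $P$ of its commodity, edge flow $x$, and tax vector $\tau\in\mathbb R_{\ge0}^E$. Costs are measurable in $a$ and continuous in $\tau$. An *instance* on $N$ consists of latency functions and a population.

**Definition 2.1** A flow $f$ with edge flow $x$ is a *Nash flow* for $\tau$ if $f(a)$ minimizes $c^a_P(x,\tau)$ over $P\in\mathcal P_i$ for all $i$ and $a\in A_i$. The taxes $\tau$ are *optimal* if some Nash flow for $\tau$ has an optimal edge flow.

**Definition 2.2** A *tolerance function* is a continuous, strictly increasing $T:[0,\infty)\to(0,\infty)$ with $T(m)>m$ for all $m$. A population *has tolerance $T$* if
$$\tau_Q\ge T(\tau_P)\quad\Longrightarrow\quad c^a_P(x,\tau)\le c^a_Q(x,\tau)$$
for all agents $a$, all paths $P,Q$ of the agent's commodity, all $\tau$, and all optimal $x$. It is *tax-averse* if it has some tolerance function. It has *ratio* $K\ge1$ if it has tolerance $Km+C$ for some $C>0$.

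**Example 2.3** Let $D>0$ bound all path latencies, and let $\alpha(a)\ge\alpha_0>0$.

- The costs $\ell_P+\alpha(a)\tau_P$ of [7] have ratio 1, with $C=D/\alpha_0$.
- Discounts on individual edges give costs $\ell_P+\sum_{e\in P}\alpha_e(a)\tau_e$. If $\alpha(a)\le\alpha_e(a)\le K\alpha(a)$, these have ratio $K$.
- Costs $\ell_P+\beta_a(\ell_P)\tau_P$ with $1\le\beta_a\le K$ have ratio $K$.
- The cost $\ell_P+\ln(1+\tau_P)$ has ratio $e^D$.

**Patterns.** Our criteria involve only the graph and the terminals.

**Definition 2.4** A *pattern* is a tuple $S=(S_1,\dots,S_k)$ such that, for some strictly positive lengths $w\in\mathbb R^E$, each $S_i$ is the set of $w$-shortest paths in $\mathcal P_i$. We say that $w$ *realizes* $S$. The paths of $S_i$ are *short*, and those of $\mathcal P_i\setminus S_i$ are *detours*. A vector $u\ge0$ *$K$-separates* $S$ if
$$u_Q>Ku_P\qquad\text{for all }i,\ P\in S_i,\ Q\in\mathcal P_i\setminus S_i .$$
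The *threshold* $\kappa(N)$ is the supremum of the $K\ge1$ for which every pattern can be $K$-separated.

Lengths that realize a pattern also 1-separate it. There are finitely many patterns, each with finitely many strict inequalities. Hence $\kappa(N)>1$, and all patterns can be $K$-separated if and only if $K<\kappa(N)$.

Write $S'\subseteq S$ if $S'_i\subseteq S_i$ for all $i$, and let
$$F(S)=\sum_i r_i\operatorname{conv}\{\mathbf 1_P:P\in S_i\}.$$
The following standard facts are proved in Appendix A.

**Proposition 2.5** *Let $w$ realize the pattern $S$.*

*(a) $F(S)$ is the face of $F$ on which $w\cdot x$ is minimized. A flow has its edge flow in $F(S)$ if and only if almost all agents use short paths.*

*(b) Every nonempty face of $F(S)$ equals $F(S')$ for some pattern $S'$. For any pattern $S'$, we have $F(S')\subseteq F(S)$ if and only if $S'\subseteq S$.*

*(c) For any latency functions, some optimal edge flow lies in $F(S^*)$ for some pattern $S^*$.*

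**Example 2.6** Take vertices $s_1,s_2,t_1,t_2,v,y_1,y_2$. For $\{i,j\}=\{1,2\}$, include the edges of the paths
$$X_i=s_i\,v\,y_i\,t_i,\qquad Y_i=s_i\,y_j\,t_i,\qquad Z_i=s_i\,v\,y_j\,t_i .$$
This acyclic two-commodity network has threshold exactly 2.

For the upper bound, give $y_2t_1$ and $y_1t_2$ length 2 and all other edges length 1. Then $S_i=\{X_i,Y_i\}$. The detours $Z_1,Z_2$ are edge-disjoint and are covered by the short paths, so $\sum_i u_{Z_i}\le\sum_i(u_{X_i}+u_{Y_i})$ for all $u\ge0$. This rules out 2-separation.

For the lower bound, take any pattern and put $u=1$ on the two shared edges $vy_1,vy_2$. If $S_i=\{X_i,Y_i\}$, put $u=1$ on $y_jt_i$ and $u=0$ on the other private edges of commodity $i$. Its three paths then have lengths $1,1,2$. For any other $S_i$, each detour of commodity $i$ has a private edge on no short path, which we can make arbitrarily long.

Thresholds can also be arbitrarily close to 1. In a two-way ring on $2j+1$ vertices, take all ordered pairs at distance $j$ as commodities. Under unit lengths each edge lies on $j$ short paths and $j+1$ detours. Summing the separation inequalities gives $\kappa\le1+1/j$.

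## 3 Existence of Optimal Taxes

Taxes have two tasks. They must keep agents off the detours of a pattern, and they must divide the agents among the short paths in the right proportions. Separating vectors appear to address only the first task. We show that solving the first task for every pattern also solves the second.

### 3.1 Below the Threshold

Fix an instance, an optimal edge flow $\hat x$, and a pattern $S^*$ with $\hat x\in F(S^*)$. For $z\in F(S^*)$, let $S(z)$ be the pattern of the smallest face containing $z$. We use $z$ only to index candidate tax vectors. Agents always evaluate paths at the congestion $\hat x$.

**Lemma 3.1** *Let $z\mapsto\tau(z)$ be a continuous map from $F(S^*)$ to $\mathbb R^E_{\ge0}$. Suppose that for all $z$, $i$ and $a\in A_i$, some path of $S_i(z)$ minimizes $c^a_P(\hat x,\tau(z))$ over $P\in\mathcal P_i$. Then $\tau(z)$ is optimal for some $z$.*

*Proof.* Let $B_a(z)$ be the set of minimizing paths for agent $a$. Let $R(z)$ be the set of edge flows of those flows $f$ with $f(a)\in B_a(z)$ for all $a$. It suffices to find $z$ with $\hat x\in R(z)$.

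Grouping agents by commodity and by the set $B_a(z)$ gives finitely many measurable classes. Each class can be divided in any proportions among its minimizing paths. Thus $R(z)$ is a nonempty polytope, and for $p\in\mathbb R^E$,
$$\sigma(z,p):=\min_{y\in R(z)}p\cdot y=\int\min_{P\in B_a(z)}p_P\,da .$$
For each $a$, continuity gives $B_a(z')\subseteq B_a(z)$ when $z'$ is close enough to $z$. The integrand is therefore lower semicontinuous in $z$. It is also bounded, so $\sigma(\cdot,p)$ is lower semicontinuous by Fatou's lemma.

Suppose that $\hat x\notin R(z)$ for every $z$. By the separation theorem, the relatively open sets $\{z:\sigma(z,p)>p\cdot\hat x\}$ cover $F(S^*)$. A finite subcover and a subordinate partition of unity give a continuous map $z\mapsto p(z)$ with
$$p(z)\cdot y>p(z)\cdot\hat x\qquad\text{for all }z\text{ and all }y\in R(z).\tag{1}$$

Let $\Pi$ be the Euclidean projection onto $F(S^*)$. By Brouwer's theorem, some $z$ satisfies $z=\Pi(z-p(z))$. This means that $z$ minimizes $y\mapsto p(z)\cdot y$ over $F(S^*)$. The minimizers form a face containing $z$, so they include all of $F(S(z))$.

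Assign each $a\in A_i$ to the first path of $B_a(z)\cap S_i(z)$ in some fixed order. This gives a point $y\in R(z)\cap F(S(z))$. Then $p(z)\cdot y\le p(z)\cdot\hat x$, contradicting (1). ∎

We will build $\tau(z)$ from one tax vector per pattern. An arbitrary average of separating vectors need not separate anything. The next lemma lets us average only over nested patterns, which have short paths and detours in common.

**Lemma 3.2** *There are continuous functions $\lambda_S:F(S^*)\to[0,1]$, indexed by the patterns $S\subseteq S^*$ and summing to 1, with the following property. For each $z$ and $i$ there is a path $P\in S_i(z)$ such that, whenever $\lambda_S(z)>0$, the path $P$ is short in $S$ and every $Q\in\mathcal P_i\setminus S_i(z)$ is a detour in $S$.*

*Proof.* Take a barycentric subdivision of $F(S^*)$. It has one vertex $v^S$ in the relative interior of each nonempty face $F(S)$, and its simplices correspond to chains of faces. Let $\lambda_S(z)$ be the barycentric coordinate of $z$ at $v^S$.

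The patterns with $\lambda_S(z)>0$ form a chain, by Proposition 2.5(b). The point $z$ is a convex combination of their vertices with positive coefficients, so these vertices lie in the face $F(S(z))$. Since $v^S$ is relatively interior to $F(S)$, each pattern $S$ in the chain satisfies $S\subseteq S(z)$. Let $P$ be any short path of commodity $i$ in the smallest pattern of the chain. ∎

**Lemma 3.3** *If $1\le K<\kappa(N)$, every instance on $N$ whose population has ratio $K$ admits optimal taxes.*

*Proof.* Let the tolerance be $Km+C$. For each pattern $S$, scale a $K$-separating vector to obtain $u^S\ge0$ with $u^S_Q\ge Ku^S_P+C$ for all short paths $P$ and detours $Q$ of the same commodity. Define
$$\tau(z)=\sum_S\lambda_S(z)\,u^S .$$
Fix $z$ and $i$, and take $P$ from Lemma 3.2. Averaging gives $\tau(z)_Q\ge K\tau(z)_P+C$ for every $Q\in\mathcal P_i\setminus S_i(z)$. Every agent of commodity $i$ therefore weakly prefers $P$ to all paths outside $S_i(z)$, and Lemma 3.1 applies. ∎

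### 3.2 At and Above the Threshold

For the converse we construct instances in which optimal taxes must themselves separate a given pattern. The optimal flow in these instances spreads each commodity evenly over its short paths. This forces all short paths of a commodity to carry equal taxes, so each detour must be expensive relative to every one of them. Both of the following lemmas are proved in Appendix A.

**Lemma 3.4** *For every pattern $S$ and tolerance function $T$, there is an instance with tolerance $T$ in which every optimal $\tau$ satisfies $\tau_Q\ge T(\tau_P)$ for all short paths $P$ and detours $Q$ of the same commodity.*

The agents in Lemma 3.4 have route-specific tastes. In an acyclic network, it is enough that agents care about latency and total tax. Let $U$ be the set of edges that lie on short paths of $S$.

**Lemma 3.5** *Let $G$ be acyclic, let $S$ be a pattern, and let $\delta>0$. There are convex piecewise linear latency functions and numbers $D_1,\dots,D_k$ with the following property. Suppose the agents of commodity $i$ have costs $\varphi_i(\ell_P(x),\tau_P)$, where $\varphi_i:\mathbb R\times[0,\infty)\to\mathbb R$ is continuous, nondecreasing in its first argument, and strictly increasing in its second. Then every optimal $\tau$ satisfies*
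$$\varphi_i(D_i,\tau_P)\le\varphi_i(D_i-\delta,\tau_Q)$$
*for every short path $P$ and every detour $Q\subseteq U$ of commodity $i$.*

We can now prove our main theorem.

**Theorem 3.6** *Let $N$ be a network and $K\ge1$. Every instance on $N$ whose population has ratio $K$ admits optimal taxes if and only if $K<\kappa(N)$.*

*If $G$ is acyclic and $K\ge\kappa(N)$, there is an instance without optimal taxes in which the latency functions are convex and the agents of commodity $i$ minimize $\ell_P+\beta_i(\ell_P)\tau_P$. Here each $\beta_i$ is continuous and nondecreasing, with values in $[1,K]$.*

*Proof.* Lemma 3.3 gives sufficiency. If $K\ge\kappa(N)$, some pattern $S$ cannot be $K$-separated. The instance of Lemma 3.4 for $S$ and $T(m)=Km+1$ then has no optimal taxes.

For acyclic $G$, apply Lemma 3.5 to $S$ with $\delta=1$. Let $\beta_i$ equal 1 up to $D_i-1$, equal $K$ from $D_i$ on, and be linear in between. Optimal taxes would satisfy $\tau_Q\ge K\tau_P+1$ for all short paths $P$ and detours $Q\subseteq U$ of the same commodity. Raising them sufficiently outside $U$ would $K$-separate $S$, which is impossible. ∎

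**Remark 3.7** As in [7], optimal taxes need only make some Nash flow optimal. Suppose, however, that costs have the form $\ell_P(x)+\psi^a_P(\tau)$, and that two Nash flows for $\tau$ have edge flows $x$ and $y$. The usual argument of adding each agent's two equilibrium inequalities and integrating gives
$$\sum_e(\ell_e(x_e)-\ell_e(y_e))(x_e-y_e)\le0 .$$
For such costs and strictly increasing latency functions, every Nash flow under optimal taxes is therefore optimal.

## 4 Networks with Infinite Threshold

We now ask which networks can be priced with no growth condition on $T$. Given a pattern $S$ and a set $I$ of commodities, let $U(I)$ be the set of edges on short paths of commodities in $I$.

**Definition 4.1** A *deadlock* consists of a pattern $S$ and a nonempty set $I$ of commodities, each of which has a detour contained in $U(I)$.

The first pattern of Example 2.6 forms a deadlock with $I=\{1,2\}$. In a deadlock, any attempt to price out one commodity's detour raises the tax on a short path of some member.

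**Lemma 4.2** *If $(S,I)$ is a deadlock and $u\ge0$, then some $i\in I$ has a short path $P$ and a detour $Q\subseteq U(I)$ with $u_Q\le(n-1)u_P$. In particular, $\kappa(N)\le n-1$.*

*Proof.* Let $e$ maximize $u_e$ over $U(I)$. It lies on a short path $P$ of some $i\in I$. A detour $Q\subseteq U(I)$ of $i$ has $u_Q\le(n-1)u_e\le(n-1)u_P$. ∎

Deadlocks of a given pattern $S$ can be found by successive elimination. Put $E_0=E$ and define
$$I_j=\{i: i\text{ has a detour contained in }E_j\},\qquad E_{j+1}=U(I_j).$$
By induction, both sequences are nonincreasing. The *depth* $d(S)$ is the least $j$ with $I_j=\emptyset$, or $\infty$ if there is none. The depth $d(N)$ is the largest depth of a pattern.

If $(S,I)$ is a deadlock, then $I\subseteq I_j$ for all $j$. Conversely, if $I_{j+1}=I_j\neq\emptyset$, then $(S,I_j)$ is a deadlock. So $N$ has no deadlock exactly when $d(N)$ is finite, and in that case $d(N)\le k$.

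**Lemma 4.3** *Let $d=d(N)$ be finite, let $T$ be a tolerance function, and put $T_+(m)=T(nm)$. Every instance on $N$ with tolerance $T$ admits optimal taxes that are all at most $T_+^{d}(0)$, where the exponent denotes iteration.*

The proof is in Appendix B. The elimination order gives each edge a rank, such that every detour contains an edge ranked above all edges on its commodity's short paths. Ordinary averages need not preserve this property, but weighted maxima along a chain of patterns do. We interpolate the ranks in this way and only then convert them into taxes.

**Theorem 4.4** *The following are equivalent for a network $N$.*

*(a) Every instance on $N$ with a tax-averse population admits optimal taxes.*

*(b) $\kappa(N)=\infty$.*

*(c) $\kappa(N)>n-1$.*

*(d) $N$ has no deadlock.*

*If $G$ is acyclic, they are also equivalent to:*

*(e) For all latency functions, optimal taxes exist when every agent minimizes $\ell_P+\ln(1+\tau_P)$.*

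*Proof.* Theorem 3.6 gives (a)⇒(b), and (b)⇒(c) is trivial. Lemma 4.2 gives (c)⇒(d), and Lemma 4.3 gives (d)⇒(a). Example 2.3 gives (a)⇒(e).

Finally, let $G$ be acyclic with a deadlock $(S,I)$. Apply Lemma 3.5 with $\delta=\ln n$ to the population in (e). Optimal taxes would satisfy $1+\tau_Q\ge n(1+\tau_P)$ for all short paths $P$ and detours $Q\subseteq U$ of the same commodity. This contradicts Lemma 4.2, so (e)⇒(d). ∎

The criterion can be checked for familiar classes of networks. The proof of the next theorem is in Appendix B.

**Theorem 4.5** *(a) If all commodities share a source, or all share a sink, then $d(N)\le1$.*

*(b) If $G$ is a directed two-terminal series-parallel graph, then $N$ has no deadlock, wherever the sources and sinks of the commodities lie.*

*(c) For every list of terminal pairs with neither a common source nor a common sink, some network with these terminal pairs has a deadlock.*

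Thus the theorem of [7] holds for every tax-averse population. If the graph is unrestricted, a common source or a common sink is exactly what such a guarantee requires.

## 5 The Size of Optimal Taxes

The bound in Lemma 4.3 applies the tolerance function once per round of elimination. Every one of these applications is needed.

**Theorem 5.1** *Let $d=d(N)$ be finite and let $T$ be a tolerance function. Put $T_+(m)=T(nm)$ and $T_-(m)=T(m)/n$. Every instance on $N$ with tolerance $T$ has optimal taxes with $\max_e\tau_e\le T_+^d(0)$. In some such instance, all optimal taxes have $\max_e\tau_e\ge T_-^d(0)$.*

*Proof.* The upper bound is Lemma 4.3. For the lower bound, apply Lemma 3.4 to a pattern of depth $d$, and let $\tau$ be optimal. For $0\le j\le d$, let $M_j$ be the largest tax on $E_j$.

For $j<d$, an edge of $E_{j+1}$ with tax $M_{j+1}$ lies on a short path $P$ of some $i\in I_j$. This commodity has a detour $Q\subseteq E_j$, so
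$$nM_j\ge\tau_Q\ge T(\tau_P)\ge T(M_{j+1}).$$
Starting from $M_d\ge0$, we obtain $M_0\ge T_-^d(0)$. ∎

For a fixed network of depth $d\ge1$ and tolerance $Km+C$, the largest tax needed in the worst case is therefore $\Theta(CK^{d-1})$, with constants depending only on the network. With a single source or sink, taxes of at most $T(0)$ suffice. This extends the linear bound of [9] to all tax-averse populations.

**Remark 5.2** For tolerance $Km+C$, Section 3 gives an exact answer in every network. Let $\Omega$ be any convex set of permitted tax vectors, such as a box. Every instance with this tolerance has optimal taxes in $\Omega$ if and only if every pattern admits a $u\in\Omega$ with $u_Q\ge Ku_P+C$ for all short paths $P$ and detours $Q$ of the same commodity. The taxes in Lemma 3.3 are convex combinations of such vectors, and Lemma 3.4 gives the converse.

## A Proofs from Sections 2 and 3

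*Proof of Proposition 2.5.* A flow $f$ with edge flow $x$ satisfies
$$w\cdot x=\int w_{f(a)}\,da\ \ge\ \sum_i r_i\min_{P\in\mathcal P_i}w_P ,$$
with equality exactly when almost all agents use short paths. This proves (a).

A nonempty face of $F(S)$ is the set of minimizers of some linear function $v\cdot x$ over $F(S)$. It equals $F(S')$, where $S'_i$ consists of the $v$-minimal paths of $S_i$. For small $\varepsilon>0$, the lengths $w+\varepsilon v$ are positive and realize $S'$.

Next, let $S'$ be any pattern with $F(S')\subseteq F(S)$. Applying (a) to a flow that spreads each commodity evenly over $S_i'$ gives $S'\subseteq S$. The reverse implication is immediate. This proves (b).

For (c), choose an optimal edge flow $\hat x$ with least coordinate sum. Any $x\in F$ with $x\le\hat x$ is also optimal, and hence equals $\hat x$. So $\hat x$ solves the linear program $\min\{\mathbf 1\cdot x:x\in F,\ x\le\hat x\}$. By duality, there is a $y\ge0$ such that $\hat x$ minimizes $(\mathbf 1+y)\cdot x$ over $F$. Let $S^*$ be the pattern realized by $\mathbf 1+y$. ∎

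For the rest of this appendix, fix a pattern $S$ realized by $w$, and let
$$b=\sum_i\frac{r_i}{|S_i|}\sum_{P\in S_i}\mathbf 1_P\ \in F(S).$$
Note that $b_e>0$ exactly when $e\in U$.

**Lemma A.1** *Suppose that $b$ is the only optimal edge flow of an instance. Suppose also that there are strictly increasing functions $\psi_i$ with $c^a_P(b,\tau)=\psi_i(\tau_P)$ for all $\tau$, all $a\in A_i$ and all $P\in S_i$. If $\tau$ is optimal, then each commodity has an agent for whom every short path minimizes $c^a_P(b,\tau)$.*

*Proof.* Take a Nash flow for $\tau$ with edge flow $b$. By Proposition 2.5(a), almost every agent uses a short path. Such an agent of commodity $i$ must pay $m_i=\min_{P\in S_i}\tau_P$. Computing the total payment in two ways gives
$$\sum_i r_im_i=\tau\cdot b=\sum_i\frac{r_i}{|S_i|}\sum_{P\in S_i}\tau_P .$$
Hence $\tau_P=m_i$ for all $P\in S_i$. Any agent who uses a short path is therefore indifferent among all its short paths. ∎

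*Proof of Lemma 3.4.* Let $\ell_e(y)=(y-b_e)^+$. Then $L(b)=0$, and $L(x)=0$ forces $x\le b$. Since $w>0$ and $w\cdot x\ge w\cdot b$ on $F$, the only optimal edge flow is $b$. Define
$$c^a_P(x,\tau)=\ell_P(x)+\begin{cases}T(\tau_P)&\text{if $P$ is short,}\\ \tau_P&\text{if $P$ is a detour.}\end{cases}$$
At $b$, the cost of every path $P$ lies between $\tau_P$ and $T(\tau_P)$, so the population has tolerance $T$. Lemma A.1 with $\psi_i=T$ gives the stated inequalities. ∎

*Proof of Lemma 3.5.* Scale $w$ so that every detour is at least $\delta$ longer than the short paths of its commodity. Since $G$ is acyclic, there is a function $\pi:V\to\mathbb R$ with $\pi_e:=\pi(v')-\pi(v)\ge w_e$ for every edge $e=(v,v')$. Define
$$\ell_e(y)=\begin{cases}\pi_e-w_e+2w_e(y-b_e)^+/b_e& \text{if } e\in U,\\ \pi_e+w_e& \text{if } e\notin U.\end{cases}$$
These functions are nonnegative, nondecreasing and convex. The sum $\sum_e\pi_ex_e$ is constant on $F$, so for $x\in F$,
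$$\begin{aligned}L(x)-L(b)&=\sum_{e\in U}w_e\Big[\frac{2x_e}{b_e}(x_e-b_e)^+-(x_e-b_e)\Big]+\sum_{e\notin U}w_ex_e\\&\ge\sum_{e\in E}w_e|x_e-b_e| .\end{aligned}$$
Thus $b$ is the only optimal edge flow.

At $b$, a path $P\subseteq U$ of commodity $i$ has latency $\pi(t_i)-\pi(s_i)-w_P$. The short paths of $i$ therefore have a common latency $D_i$, and its detours inside $U$ have latency at most $D_i-\delta$. For a short path $P$ and such a detour $Q$, Lemma A.1 with $\psi_i=\varphi_i(D_i,\cdot)$ gives
$$\varphi_i(D_i,\tau_P)\le\varphi_i(\ell_Q(b),\tau_Q)\le\varphi_i(D_i-\delta,\tau_Q).\qquad∎$$

## B Proofs from Section 4

*Proof of Lemma 4.3.* We first assign ranks. For a pattern $S$, let $h^S_e$ be the number of indices $j\in\{1,\dots,d(S)\}$ with $e\notin E_j$. Then $0\le h_e^S\le d$. For $0\le j\le d(S)$, we have $e\in E_j$ if and only if $h^S_e\le d(S)-j$.

Suppose commodity $i$ has a detour, and let $j<d(S)$ be the last index with $i\in I_j$. The short paths of $i$ lie in $E_{j+1}$, and none of its detours does. Hence
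$$\|h^S\|_Q\ge\|h^S\|_P+1\tag{2}$$
for all short paths $P$ and detours $Q$ of the same commodity.

Next we interpolate. Take $\hat x$, $S^*$ and the functions $\lambda_S$ as in Subsection 3.1, and define
$$h_e(z)=\ln\frac{\max_S\lambda_S(z)\exp(h^S_e)}{\max_S\lambda_S(z)} .$$
This is continuous in $z$ and lies in $[0,d]$. Exchanging two maxima shows that every path $R$ satisfies
$$\exp\|h(z)\|_R=\frac{\max_S\lambda_S(z)\exp\|h^S\|_R}{\max_S\lambda_S(z)} .$$
Fix $z$ and $i$, take $P$ from Lemma 3.2, and let $Q\in\mathcal P_i\setminus S_i(z)$. Inequality (2) holds for this pair in every pattern with $\lambda_S(z)>0$. It follows that $\|h(z)\|_Q\ge\|h(z)\|_P+1$.

Finally we convert ranks into taxes. Define $g(y)=yT(0)$ on $[0,1]$, and extend $g$ to $[0,\infty)$ by $g(y+1)=T_+(g(y))$. The two rules agree at 1. Thus $g$ is continuous and nondecreasing, with $g(d)=T_+^d(0)$. Put $\tau_e(z)=g(h_e(z))$. For $P$ and $Q$ as above,
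$$\tau(z)_Q\ge g(\|h(z)\|_Q)\ge g(\|h(z)\|_P+1)=T(n\|\tau(z)\|_P)\ge T(\tau(z)_P).$$
Every agent of commodity $i$ therefore weakly prefers $P$ to all paths outside $S_i(z)$. By Lemma 3.1 some $\tau(z)$ is optimal, and its entries are at most $g(d)$. ∎

*Proof of Theorem 4.5.* (a) Let $s$ be the common source, and let $w$ realize a pattern. Every edge $e=(v,v')$ on a short path satisfies $\operatorname{dist}_w(s,v')=\operatorname{dist}_w(s,v)+w_e$. Any path from $s$ made of such edges is shortest. So $E_1$ contains no detour, and $I_1=\emptyset$. Reversing all edges handles a common sink.

(b) The graph $G$ is built from single edges by series and parallel compositions, and is acyclic. Call the graphs occurring in this construction *pieces*. Each piece has an entry and an exit, and its other vertices are *inner*. All edges of $G$ at an inner vertex belong to the piece, and every inner vertex has a path to the exit.

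Fix positive lengths $w$. A *traversal* of a piece is a path inside it from entry to exit. A traversal is *long* if the piece has a strictly shorter one.

*Claim: If a path $Q$ in a piece $H$ is not shortest among the paths in $H$ with the same endpoints, then $Q$ contains a long traversal of some piece.*

*Proof of Claim.* We use induction on $H$, which cannot be a single edge. Suppose $H$ is a parallel composition. If $Q$ is a traversal of $H$, we are done. Otherwise an endpoint of $Q$ is an inner vertex of one of the two parts. All paths in $H$ with the endpoints of $Q$ lie in that part, and induction applies.

Suppose $H$ is a series composition. Either all paths with the endpoints of $Q$ lie in one part, or they all pass through the vertex joining the parts. In the second case, one of the two halves of $Q$ is not shortest in its part. Induction applies in both cases. This proves the claim.

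Now suppose the pattern of $w$ has a deadlock with commodity set $I$. Choose $i\in I$ whose sink comes first in a topological order of $G$, and let $Q\subseteq U(I)$ be a detour of $i$. By the claim, $Q$ contains a long traversal $R$ of a piece $H$. Choose such an $H$ with the fewest edges.

The piece $H$ is not a single edge. Nor is it a series composition, since one half of $R$ would then be a long traversal of a smaller piece. So $H$ is a parallel composition of pieces $H'$ and $H''$, with $R$ in $H'$. By minimality, $R$ is a shortest traversal of $H'$, and so $H''$ has a strictly shorter traversal. Consequently no shortest path of $G$ contains a traversal of $H'$.

The first edge of $R$ lies on a short path $P$ of some $j\in I$. After this edge, $P$ cannot leave $H'$ or reach its exit without completing a traversal of $H'$. Hence $t_j$ is an inner vertex of $H'$. It strictly precedes the exit of $H'$, which lies on $Q$. Thus $t_j$ strictly precedes $t_i$, contradicting the choice of $i$.

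(c) View the terminal pairs as edges of a bipartite graph, with sources on one side and sinks on the other. This graph is not a star, so it has two disjoint edges. After renumbering, $s_1\ne s_2$ and $t_1\ne t_2$.

Take the graph of Example 2.6, with length 2 on $y_2t_1$ and $y_1t_2$ and length 1 elsewhere. Identify $t_1$ with $s_2$, and $t_2$ with $s_1$, wherever the list requires it. These identifications do not change the simple paths of commodities 1 and 2.

Add any remaining terminals, and join each remaining pair by a direct edge of length 5. For $i=1,2$, the short paths are still $X_i$ and $Y_i$, of length 3, and $Z_i$ is a detour inside $U(\{1,2\})$. This is a deadlock. ∎
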